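# Exponential Separations Between Smooth Activation Functions in the Training of Overparametrized Neural Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

On low-dimensional data, the Gram matrix that governs lazy training is very ill conditioned for the usual smooth activations. Panigrahi, Shetty and Goyal deduced that such networks train slowly at tiny step sizes. They asked what happens at larger step sizes, and what makes one activation better than another.

We show that under stochastic gradient descent (SGD), smooth activations can differ exponentially in training time. We consider 2-layer networks of polynomial width on $n$ separated points in the plane whose $\pm1$ labels have no low frequencies. The hidden layer is trained by plain SGD with an inverse-polynomial step size, and then the output layer is fitted.

- For tanh and sigmoid, and for swish and GELU above a constant initial scale, sampling noise enlarges the weights. The least eigenvalue of the Gram matrix rises from $e^{-\Omega(n)}$ to $1/\mathrm{poly}(n)$, and training takes polynomial time.
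- For softplus, and for an activation with the same infinite-width Gram matrix as tanh, the noise shrinks the weights and training takes $e^{\Omega(n)}$ steps. Full-batch gradient descent takes $e^{\Omega(n)}$ steps for all of these activations.

The proofs rest on a non-asymptotic description of the path of SGD from symmetric initialization. It holds for any smooth architecture and assumes nothing about the rank or conditioning of the Gram matrix.

## 1 Introduction

Convergence proofs for wide networks usually rest on the least eigenvalue of the Gram matrix $\mathbf G$ of the gradients at initialization (Jacot et al., 2018; Du et al., 2019). Panigrahi, Shetty and Goyal (2020), henceforth PSG, studied how this eigenvalue depends on the activation. It is inverse-polynomial on separated data if the activation has a kink. For tanh and swish it is superpolynomially small if the data span few dimensions.

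**Comparing smooth activations.** This theory gives tanh, swish, GELU and softplus the same verdict. Yet they behave differently in experiments (Ramachandran et al., 2018), and the last three are all smooth versions of ReLU. PSG close by asking for a finer comparison of activations.

**Training at larger step sizes.** The slowness result of PSG assumes a step size below the least eigenvalue, and they leave larger step sizes open. At an inverse-polynomial step size, SGD can move the weights far within polynomial time, even while its loss does not improve. The matrix $\mathbf G$ at initialization may then be misleading.

**Our results in brief.** We show that the two questions are linked. When the labels are too hard for the current features, they act as noise, and SGD follows the gradient flow of the *trace* of $\mathbf G$. Whether this flow enlarges or shrinks a large weight is decided by the sign of

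$$\kappa(\phi):=\int_0^\infty\big(\phi'(z)^2-\phi'(\infty)^2\big)dz+\int_{-\infty}^0\big(\phi'(z)^2-\phi'(-\infty)^2\big)dz .$$

- Sigmoidal activations and self-gated activations such as swish and GELU have $\kappa>0$. Their weights grow until each neuron resolves the data almost as well as a kink would. Training takes polynomial time (Theorem 4.3).
- Mollified ReLUs such as softplus have $\kappa<0$. Their weights shrink and stay small for exponentially many steps (Theorem 4.2).

The two behaviors occur for a pair of activations with the same infinite-width matrix $\mathbf G^\infty$ on every dataset. So no property of $\mathbf G^\infty$ decides whether training takes polynomial time.

These are separation results. They use a specific class of data, symmetric initialization and layer-wise training, and we do not optimize the polynomials.

## 2 Preliminaries

The inputs are $x_i=(\cos\theta_i,\sin\theta_i)$ and the labels are $y_i\in\{\pm1\}$, for $i\in[n]$. The network and the loss are

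$$f_i=\frac1{\sqrt m}\sum_{k=1}^m a_k\phi(w_k^Tx_i),\qquad \mathcal L=\frac1{2n}\sum_{i=1}^n(y_i-f_i)^2 .$$

Write $W=(w_1,\dots,w_m)$. The Gram matrices $\mathbf G$ and $\mathbf H$ of the two layers have entries

$$g_{ij}=\frac1m\sum_k\phi'(w_k^Tx_i)\phi'(w_k^Tx_j)\langle x_i,x_j\rangle,\qquad h_{ij}=\frac1m\sum_k\phi(w_k^Tx_i)\phi(w_k^Tx_j).$$

A superscript $(t)$ denotes the value after $t$ steps, and $\mathbf G^\infty=\mathbb E\,\mathbf G^{(0)}$. We write $|\cdot|$ for Euclidean and operator norms.

**Initialization.** Fix $0<r<r'$ and a rotation-invariant law $\mu$ on the annulus $r\le|w|\le r'$, with density bounded below there. A truncated Gaussian is an example. We use the symmetric initialization of Chizat et al. (2019): $m=2M$, the vectors $w_1,\dots,w_M$ are independent with law $\mu$, and $w_{M+k}=w_k$, $a_k=1$, $a_{M+k}=-1$.

**Training.** We train layer by layer, as in Abbe et al. (2022). *Stage one* consists of $T$ steps of

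$$W_{t+1}=W_t+\eta\,\big(y_{i_t}-f_{i_t}(W_t)\big)\nabla f_{i_t}(W_t),\tag{1}$$

with $i_t$ independent and uniform in $[n]$. No noise is added. *Stage two* is gradient descent on $a$ with the same step size.

**Data.** Fix a constant $\beta>0$.

**Assumption 1 (separation).** $|\sin(\theta_i-\theta_j)|\ge\delta:=\beta/n$ for $i\ne j$.

**Assumption 2 (balance).** $\sum_i y_ie^{\mathrm ij\theta_i}=0$ for integers $|j|<\beta n$, and $\sum_i e^{\mathrm ij\theta_i}=0$ for $0<|j|<\beta n$.

The first is the separation assumption of PSG. For an example, let $n/2$ be odd. Label a regular $(n/2)$-gon by $+1$ and its rotation through $\pi/n$ by $-1$. The lines through these points are equally spaced, and both assumptions hold with $\beta=1/2$.

**Activations.** Call $\phi:\mathbb R\to\mathbb R$ *admissible* if it extends holomorphically to a strip around $\mathbb R$ with $\phi'$ bounded there, and $\phi'',\phi'''$ decay exponentially on $\mathbb R$. Tanh, sigmoid, swish, GELU and softplus are admissible.

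Outside Theorem 4.5 and Appendix C, the constants $c,C>0$ may depend on $\phi,\mu,\beta$ and on the exponents fixed in each theorem, and $n$ is sufficiently large.

## 3 Review of Relevant Prior Work

The starting point is the following bound.

**Theorem 3.1 (PSG).** Let $\phi=\tanh$, let the initialization be Gaussian, and let the data span $d'=O(\log^{0.75}n)$ dimensions. With high probability, $\lambda_{\min}(\mathbf G^{(0)})\le\exp(-\Omega(n^{1/2d'}))$.

Later bounds on this eigenvalue (Nguyen et al., 2021; Karhadkar et al., 2024) also concern initialization. Liu et al. (2026) compare smooth with non-smooth activations in approximation and estimation. We know of no earlier exponential separation in training time between two of the usual smooth activations.

Blanc et al. (2020) discovered that label noise drives SGD to reduce $\operatorname{tr}\mathbf G$. Two global results followed. Damian et al. (2021) prove convergence to an approximate stationary point of a regularized loss, under a Kurdyka–Łojasiewicz condition whose constant enters their bounds. Li et al. (2022) identify the path in the limit $\eta\to0$, near a manifold of minimizers on which the Hessian has constant rank.

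Neither result suffices here. We need the whole path at an inverse-polynomial step size, while $\mathbf G$ has eigenvalues as small as $e^{-\Omega(n)}$. For the lower bound we need control for exponential time near a point where the rank drops. We borrow from Damian et al. the splitting of SGD, on short blocks, into regularized gradient descent, a linear noise process and a remainder. The new part is how the blocks are joined.

Label noise is known to collapse neurons for certain activations on linearly independent inputs (Gatmiry et al., 2024), and to shrink weights in linear networks (Zhang et al., 2026). Noisy and full-batch methods have been separated for specially constructed objectives and models (Du et al., 2017; Abbe et al., 2021). Our lower bound for full-batch descent is a standard energy argument, compare Safran and Lee (2022), and is included for contrast.

## 4 Main Results

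### 4.1 Expanding and contracting activations

On balanced data, a neuron of norm $R$ contributes to $\operatorname{tr}\mathbf G$ nearly in proportion to

$$v(R):=\frac1{2\pi}\int_0^{2\pi}\phi'(R\cos\theta)^2\,d\theta .$$

An admissible $\phi$ is

- *expanding* if $\kappa(\phi)>0$ and $v'<0$ on $[r,\infty)$;
- *contracting* if $v''(0)>0$ and $v'>0$ on $(0,r']$.

The positive result also needs matching bounds on Fourier coefficients. Put $\hat g_j(R)=\frac1{2\pi}\int_0^{2\pi}g(R\cos\theta)e^{-\mathrm ij\theta}d\theta$. For $p\in\{1,2\}$, we say that $\phi$ has *type $p$* if it satisfies both of the following conditions.

- $\mathbf U_p$: For $g\in\{\phi',\phi'\phi''\}$, $j\ge0$ and $\rho\ge\max(R,1)$, we have $|\hat g_j(R)|\le C\exp(-c\min\{(j/\rho)^p,j\})$.
- $\mathbf L_p$: For $R\ge2$ and all $j\in[2,R^2/2]$ of one fixed parity, we have $|\hat\phi_j(R)|\ge (c/R)\exp(-C(j/R)^p)$.

**Proposition 4.1.**

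1. Every admissible $\phi$ satisfies $\mathbf U_1$. Also $R^2v'(R)\to-\kappa(\phi)/\pi$ and $v''(R)=O(R^{-3})$ as $R\to\infty$. Hence, if $\kappa(\phi)>0$, then $\phi$ is expanding once $r$ exceeds a constant $r_0(\phi)$.
2. Tanh and sigmoid are expanding for every $\mu$. Swish and GELU have $\kappa>0$. GELU has type 2, and the other three have type 1.
3. Softplus is contracting for every $\mu$.
4. Let $r'\le1$ and $\alpha=\mathbb E_{w\sim\mu}\tanh'(w^Tx_1)$. Then $\tanh z-2\alpha z$ is contracting. It has the same $\mathbf G^\infty$ as tanh on every set of unit inputs.

### 4.2 Training time

**Negative results.**

**Theorem 4.2.** Fix $A$ and let $m\le n^A$. There are constants $B_0,c>0$ with the following property. Suppose that either

- (a) $\phi$ is contracting and $0<\eta\le n^{-B_0}$; or
- (b) $\phi$ is admissible, stage one uses the full gradient, and $0<\eta\le c$.

Then with probability at least $1-e^{-n}$, for every $T\le e^{cn}$,

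$$\lambda_{\min}(\mathbf G^{(T)})\le e^{-cn}.$$

Moreover $\mathcal L\ge\frac12-e^{-cn}$ throughout stage one and during the first $e^{cn}$ steps of stage two.

The zero predictor has loss $1/2$, so essentially nothing is learned.

**Positive results.**

**Theorem 4.3.** Let $\phi$ be expanding and of type 1 or 2. Fix $A\ge8$ and let $n^8\le m\le n^A$. There is $B_0$ such that the following holds for $\eta=n^{-B}$, with any fixed $B\ge B_0$. For a deterministic $T\le n^C$, with probability at least $1-e^{-cn}$,

$$\lambda_{\min}(\mathbf G^{(T)})\ge n^{-C}\quad\text{and}\quad\lambda_{\min}(\mathbf H^{(T)})\ge n^{-C}.$$

For every $\epsilon\in(0,1/2)$, stage two then reaches $\mathcal L\le\epsilon$ within $n^C\log(1/\epsilon)$ steps.

Combining these theorems with Proposition 4.1 gives the separations.

**Corollary 4.4.** Let $n^8\le m\le n^A$ and $\eta=n^{-B}$ with $B$ a sufficiently large constant. In each row below, the two sides use the same data, width, initialization and step size. With probability $1-e^{-\Omega(n)}$, the left side reaches loss $\epsilon$ in $\mathrm{poly}(n)\log(1/\epsilon)$ steps. The right side needs $e^{\Omega(n)}$ steps to reach loss $0.49$, however they are divided between the stages.

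| Polynomial time | Exponential time | Initialization |
|---|---|---|
| tanh, sigmoid | softplus | any $\mu$ |
| swish, GELU | softplus | $r\ge r_0$ |
| tanh | $\tanh z-2\alpha z$, which has the same $\mathbf G^\infty$ | $r'\le1$ |
| tanh with SGD | tanh with the full gradient | any $\mu$ |

*Remark.* Some condition on the scale is necessary in the second row. Swish and GELU have $v''(0)=\phi''(0)^2>0$, so they are contracting when $r'$ is small.

### 4.3 The path of SGD

The next theorem is not restricted to two layers or to planar data. Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be $C^4$, and let $y_i\in\{\pm1\}$. Suppose that an orthogonal involution $\sigma$ satisfies $f_i(\sigma W)=-f_i(W)$. This holds for the difference of two copies of any smooth network, with $\sigma$ exchanging the copies. Put

$$W^\pm=\tfrac12(W\pm\sigma W),\qquad S=\frac1n\sum_iy_if_i,\qquad Q_0=\frac1{4n}\sum_i|\nabla f_i|^2 .$$

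Let $Q$ be a $\sigma$-invariant $C^3$ function, which will approximate $Q_0$. Let $Y$ solve $\dot Y=-\nabla Q(Y)$ on $[0,s_*]$ with $Y(0)=W_0^+$. Define

$$\Lambda(s)=\lambda_{\max}\big(-\nabla^2Q(Y(s))\big),\qquad\Gamma(s)=\exp\int_0^s\Lambda .$$

**Theorem 4.5.** There are absolute constants $c_0,\eta_0>0$ such that the following holds for $\eta\le\eta_0$ and $P=\eta^{-c_0}$. Suppose that:

1. $n,d,s_*\le P$ and $\int_0^{s_*}|\Lambda|\le\log P$.
2. Within distance 1 of the path $Y$, the derivatives of the $f_i$ of orders 1 to 4, and of $Q$ of orders 1 to 3, have norm at most $P$.
3. In the same region, $|\nabla S|\le\eta^2$ and $|\nabla Q-\nabla Q_0|\le\eta^2$.
4. $|W_0^-|\le\eta^{0.262}$.

Then with probability at least $1-e^{-P}$, the iterates (1) satisfy, for all $t\le s_*/\eta^2$,

$$|W_t-Y(\eta^2t)|\le\eta^{0.01},\qquad |W_t^-|\le2\Gamma(\eta^2t)\,|W_0^-|+\eta^{0.264}.$$

## 5 Extensions

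**Arbitrary labels.** Suppose that stage one uses a fresh random sign as the label at each step. This is (1) on the dataset that lists every input once with each label, so $S\equiv0$ and Theorem 4.5 applies to arbitrary inputs. The proof of Theorem 4.3 then does not use the label condition in Assumption 2. Its eigenvalue bounds hold on the original inputs, and stage two fits *every* bounded label vector in polynomial time.

**Gaussian initialization.** For tanh, Theorem 4.3 also holds with $\mu=\mathcal N(0,I)$, with failure probability $O(1/m)$. Full-batch descent then needs $e^{\Omega(n/\sqrt{\log n})}$ steps. The changes are given at the end of Appendix E.

**Ambient dimension.** If the data lie in a plane inside a larger space, only the projections of the weights on that plane matter. The results hold with $\mu$ the law of those projections.

## 6 Proof Sketch

**The path of SGD.** The network vanishes on the subspace $W^-=0$. Noise keeps $W^-$ away from zero, and this produces a second-order drift $-\eta^2\nabla Q_0$.

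We must follow this drift for polynomially long in the slow time $s=\eta^2t$. A Gronwall estimate with a generic Lipschitz constant would lose an exponential factor. Errors may therefore be amplified only at the true rate $\Lambda$.

Two observations achieve this. First, $f$ is odd in $W^-$, so descent on $|f|^2$ decreases $|W^-|^2$ up to an error of order $|W^-|^6$. This error is harmless while $|W^-|\ll\eta^{1/4}$. Second, an energy inequality controls the linearized noise uniformly over all eigenvalues, which removes the need for a spectral gap.

We work in blocks of $\eta^{-1.54}$ steps. A block is cut short if the accumulated output becomes too large for linearization. Such a block dissipates enough of $|W^-|^2$ to pay for its own error.

**Contracting activations.** The flow brings all neurons near the origin, where $\Lambda<0$. There the conclusion of Theorem 4.5 restores its own hypothesis, so the theorem can be applied exponentially many times.

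**Expanding activations.** The radii grow like the cube root of time, and $\int|\Lambda|=O(\log n)$. We stop at radius $R=n/(K\log n)^{1/p}$. At that radius the correlation with the labels is still below $\eta^2$, but all the required Fourier coefficients are inverse-polynomial. The neurons fill a thin annulus densely, which turns these coefficients into eigenvalue bounds.

## 7 Conclusion

Smoothness explains the small eigenvalues of $\mathbf G$ at initialization, but it does not determine the training time of SGD. On balanced data, what matters is whether reducing $\operatorname{tr}\mathbf G$ enlarges or shrinks the weights. This separates self-gating from mollification, and it separates two activations that the kernel cannot distinguish.

Several questions remain open. We do not show that SGD on the hidden layer alone reaches zero loss. Training both layers at once changes $Q_0$ and may change which activations expand. Our two classes also omit some activations and scales for which $v$ is not monotone.

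## References

- E. Abbe, E. Boix-Adserà, T. Misiakiewicz. The merged-staircase property. COLT 2022.
- E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS 2021.
- G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT 2020.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.
- A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS 2021.
- S. Du, C. Jin, J. D. Lee, M. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS 2017.
- S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR 2019.
- K. Gatmiry, Z. Li, S. Reddi, S. Jegelka. Simplicity bias via global convergence of sharpness minimization. arXiv:2410.16401, 2024.
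- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. NeurIPS 2018.
- K. Karhadkar, M. Murray, G. Montúfar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630, 2024.
- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR 2022.
- Y. Liu, Z. Wang, L. Wu, S. Zhang. Smoothness adaptivity in constant-depth neural networks. arXiv:2602.19691, 2026.
- Q. Nguyen, M. Mondelli, G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. ICML 2021.
- A. Panigrahi, A. Shetty, N. Goyal. Effect of activation functions on the training of overparametrized neural nets. ICLR 2020.
- P. Ramachandran, B. Zoph, Q. Le. Searching for activation functions. ICLR Workshop 2018.
- I. Safran, J. D. Lee. Optimization-based separations for neural networks. COLT 2022.
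- T. Zhang, Z. Zhou, M. Wang, A. Han, W. Huang, T. Suzuki, J. Yan. On the learning dynamics of two-layer linear networks with label noise SGD. arXiv:2603.10397, 2026.

## A Preliminary Facts and Definitions

**Fact A.1 (Azuma–Hoeffding).** Let the increments of a real martingale started at 0 be bounded in absolute value by predictable numbers $b_t$, with $\sum b_t^2\le\bar b^2$ for a constant $\bar b$. The probability that its absolute value ever exceeds $P\bar b$ is at most $2e^{-P^2/2}$.

**Fact A.2 (Markov).** A polynomial $q$ of degree $k$ on an interval of length $l$ satisfies $\max|q'|\le(2k^2/l)\max|q|$.

Define

$$\psi(w)=\frac1n\sum_iy_i\phi(w^Tx_i),\qquad V(w)=\frac1n\sum_i\phi'(w^Tx_i)^2,\qquad\bar V(w)=v(|w|).$$

**Lemma A.3.** Under Assumption 2 and $\mathbf U_p$, for $1\le\rho\le n$ and $|w|\le\rho$,

$$|\nabla\psi(w)|+|\nabla V(w)-\nabla\bar V(w)|\le C\rho\, e^{-c(n/\rho)^p}+Ce^{-cn}.$$

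*Proof.* Let $x(\theta)=(\cos\theta,\sin\theta)$. The $j$-th Fourier coefficient of $\theta\mapsto g(w^Tx(\theta))x(\theta)$ has norm at most $|\hat g_{j-1}(|w|)|+|\hat g_{j+1}(|w|)|$. Take $g=\phi'$ for $\nabla\psi$ and $g=2\phi'\phi''$ for $\nabla V$. Averaging over the data removes all frequencies $|j|<\beta n$, except the constant term of $\nabla V$, which is $\nabla\bar V$. Sum $\mathbf U_p$ over the remaining frequencies. ∎

**Lemma A.4.** Under Assumption 1, let $L=\lceil5/\delta\rceil$. For a unit vector $u\in\mathbb R^n$, put $\hat u(j)=\sum_iu_ie^{-\mathrm ij\theta_i}$. Each parity class contains some $j\in[2,4L]$ with $|\hat u(j)|^2\ge1/2$.

*Proof.* Let $j_0\in\{2L,2L+1\}$ and $\theta_{ii'}=\theta_i-\theta_{i'}$. Fejér's identity gives

$$\sum_{|l|<L}\Big(1-\frac{|l|}L\Big)|\hat u(j_0+2l)|^2=\sum_{i,i'}u_iu_{i'}e^{-\mathrm ij_0\theta_{ii'}}\frac{\sin^2(L\theta_{ii'})}{L\sin^2\theta_{ii'}} .$$

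The matrix on the right has diagonal entries $L$. The angles are $\delta$-separated modulo $\pi$, so its absolute off-diagonal row sums are at most $\frac2L\sum_{k\ge1}(\frac{\pi}{2k\delta})^2\le L/2$. By Gershgorin's theorem the right side is at least $L/2$. The weights on the left sum to $L$. ∎

**Applying Theorem 4.5 to two layers.** Let $\sigma$ exchange $w_k$ with $w_{M+k}$, and let $Q(W)=\frac1{4m}\sum_k\bar V(w_k)$. By Cauchy's estimates, the derivatives in hypothesis 2 are bounded by a constant. Also

$$|\nabla S|\le\max_k|\nabla\psi(w_k)|,\qquad|\nabla Q-\nabla Q_0|\le\max_k|\nabla V(w_k)-\nabla\bar V(w_k)|,$$

so hypothesis 3 reduces to Lemma A.3.

In the time $\tau=s/(4m)$, each neuron of $Y$ keeps its direction, and its radius obeys $d\rho/d\tau=-v'(\rho)$. The eigenvalues of $\nabla^2\bar V$ are $v''(\rho)$ and $v'(\rho)/\rho$. Writing $\rho_k$ for the radii,

$$\Lambda\,ds=\max_k\max\{-v''(\rho_k),\,-v'(\rho_k)/\rho_k\}\,d\tau.\tag{2}$$

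## B Activations

*Proof of Proposition 4.1.*

**Part 1.** Shift the contour in $\hat g_j(R)$ by $-\mathrm it$, where $0<t\le1$. This gains a factor $e^{-jt}$, and the argument of $g$ acquires an imaginary part of size at most $2\rho t$. Taking $t=c/\rho$ gives $\mathbf U_1$.

With $q=\phi'^2$, differentiation under the integral gives

$$Rv'(R)=\frac1\pi\int_{-R}^R\frac{zq'(z)\,dz}{\sqrt{R^2-z^2}},\qquad R^2v''(R)=\frac1\pi\int_{-R}^R\frac{z^2q''(z)\,dz}{\sqrt{R^2-z^2}}.$$

Since $q'$ and $q''$ decay exponentially, the range $|z|>R/2$ contributes an exponentially small amount. Multiply by $R$, apply dominated convergence on $|z|\le R/2$, and use $\int zq'=-\kappa$.

**Part 2, signs.** For tanh and sigmoid, $q$ is even and decreases strictly to 0 as $|z|$ grows. Thus $v'<0$ on $(0,\infty)$ and $\kappa>0$.

Swish and GELU equal $z\Psi(z)$, where $\Psi$ is the logistic or the Gaussian distribution function. Then $\phi'^2=(z\Psi^2)'+z^2\Psi'^2$. The function $z(\Psi^2-1_{z>0})$ is continuous and vanishes at $\pm\infty$, so $\kappa=\int z^2\Psi'^2>0$.

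**Part 2, type 1.** With $b_l=(l+\frac12)\pi$, we have the expansions

$$\tanh z=\sum_{l\ge0}\frac{2z}{z^2+b_l^2},\qquad \mathrm{swish}(z)=\frac z2+\sum_{l\ge0}\Big(2-\frac{2(2b_l)^2}{z^2+(2b_l)^2}\Big).$$

For $j\ge0$ and $b>0$, a residue calculation shows that the $j$-th Fourier coefficient of $1/(R\cos\theta-\mathrm ib)$ is

$$(-\mathrm i)^{j-1}\,\frac{e^{-j\operatorname{arsinh}(b/R)}}{\sqrt{R^2+b^2}} .$$

Its real and imaginary parts are the coefficients of $z/(z^2+b^2)$ and of $b/(z^2+b^2)$. Their signs do not depend on $b$, so the terms in each series do not cancel. Keeping only $l=0$ gives $\mathbf L_1$, with $j$ odd for tanh and $j$ even for swish. Sigmoid equals $\frac12+\frac12\tanh(z/2)$.

**Part 2, type 2.** For GELU, $|\phi'|$ and $|\phi'\phi''|$ are at most $Ce^{2(\operatorname{Im}z)^2}$ on $\mathbb C$. The contour shift with $t=\min\{1,j/(16\rho^2)\}$ gives $\mathbf U_2$.

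Differentiation verifies the identity

$$\phi(z)=\frac z2+\frac1{\sqrt{2\pi}}\Big(1-e^{-z^2/2}+\int_0^1\frac{1-e^{-t^2z^2/2}}{t^2}\,dt\Big).$$

The coefficient of $e^{-R^2\cos^2\theta/2}$ at $j=2k$ is $(-1)^ke^{-x}I_k(x)$, where $x=R^2/4$ and $I_k$ is the modified Bessel function. Again there is no cancellation, so $|\hat\phi_{2k}(R)|\ge e^{-x}I_k(x)/\sqrt{2\pi}$ for $k\ge1$.

Now $e^{-x}I_k(x)=\Pr(N-N'=k)$ for independent Poisson variables $N,N'$ of mean $x/2$. For $x\ge1$ and $x/2\le l\le3x$, Stirling's formula gives $\Pr(N=l)\ge cx^{-1/2}e^{-C(l-x/2)^2/x}$. Summing over $N'\in[x/2,x/2+\sqrt x]$ yields $e^{-x}I_k(x)\ge cx^{-1/2}e^{-Ck^2/x}$ for $k\le x$. This is $\mathbf L_2$.

**Part 3.** For softplus, the even part of $q$ is $\frac14+\frac14\tanh^2(z/2)$. It increases strictly with $|z|$ and has positive second derivative at 0.

**Part 4.** Since $\tanh'z\ge1-z^2$ and $\mathbb E(w^Tx_1)^2<1/2$, we have $\alpha>1/2$. So $q=(2\alpha-\tanh')^2$ increases strictly with $|z|$, and $q''(0)=4(2\alpha-1)>0$.

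Put $t_i=\tanh'(w^Tx_i)$. Rotation invariance gives $\mathbb Et_i=\alpha$ for every $i$. Hence $\mathbb E(t_i-2\alpha)(t_j-2\alpha)=\mathbb Et_it_j$, and the two matrices $\mathbf G^\infty$ agree. ∎

## C The Path of SGD

This appendix proves Theorem 4.5.

We write $a\lesssim b$, or $a=O^*(b)$, if $|a|\le P^Cb$ for an absolute constant $C$ independent of $c_0$. Finitely many such constants occur. We choose $c_0$ so that each factor $P^C$ is at most $\eta^{-0.001}$, and then take $\eta_0$ small.

An event is *likely* if it fails with probability at most $\eta^{-O(1)}e^{-P^2/2}$. An intersection of $\eta^{-O(1)}$ likely events is likely. We apply Fact A.1 to vectors one coordinate at a time.

Let $F=n^{-1/2}(f_1,\dots,f_n)$, let $J=DF$, and let $\mathcal L_0=|F|^2/2$. The mean increment in (1) is $\eta(\nabla S-\nabla\mathcal L_0)$.

The map $F$ is odd in $W^-$. In particular, it vanishes on the subspace $W^-=0$, and so do its derivatives along that subspace. Near the path, Taylor's theorem therefore gives

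$$J(W)W^-=F(W)+O^*(|W^-|^3),\qquad |F(W)|+|(\nabla f_i(W))^+|\lesssim|W^-|.\tag{3}$$

Also $(\nabla Q(W^+))^-=0$, by invariance of $Q$.

### C.1 The reference path in one block

Put $\gamma=\eta^{0.26}$. In Sections C.1–C.3 we condition on the past and restart time at the beginning of a block. We assume that $|W_0^-|\le\gamma$ and that $W_0^+$ is within $1/2$ of the path $Y$.

Define the deterministic sequence

$$X_0=W_0,\qquad X_{t+1}=X_t-\eta\nabla\mathcal L_0(X_t)-\eta^2\nabla Q(X_t),$$

and write $F_t=F(X_t)$ and $J_t=J(X_t)$. The block length $\ell$ is the first integer for which

$$\ell\ge\eta^{-1.54}\qquad\text{or}\qquad\eta\sum_{t<\ell}|F_t|\ge\eta^{0.005}.$$

Set

$$h=\eta^2\ell,\qquad\mathcal D=\eta\sum_{t<\ell}|F_t|^2,\qquad\chi=h+\mathcal D/\gamma^2,\qquad\lambda=\lambda_{\max}(-\nabla^2Q(W_0^+)).$$

We have $\eta\ell\le2\eta^{-0.54}$. If the block ends by the first rule, then $h\ge\eta^{0.46}$. If it ends by the second, Cauchy–Schwarz gives $\mathcal D\ge\eta^{0.55}/2$. In both cases

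$$\chi\ge\eta^{0.46}.\tag{4}$$

**Lemma C.1.** For $t\le\ell$ we have $|X_t-W_0^+|\lesssim\gamma$ and

$$|X_t^-|^2\le e^{2\lambda\eta^2t}|W_0^-|^2-\frac\eta2\sum_{s<t}|F_s|^2+O^*(\eta^{1.02}).\tag{5}$$

Moreover $\mathcal D\lesssim\gamma^2$, $\eta\sum_{t<\ell}|F_t|\le2\eta^{0.005}$, and

$$X_\ell^+=W_0^+-h\nabla Q(W_0^+)+O^*(\eta^{0.02}\chi).\tag{6}$$

*Proof.* Assume inductively that $|X_t^-|\le2\gamma$ and $|X_t-W_0^+|\le\eta^{0.25}$. By (3),

$$\langle X_t^-,\nabla\mathcal L_0(X_t)\rangle=\langle J_tX_t^-,F_t\rangle\ge\tfrac34|F_t|^2-O^*(\gamma^6).$$

Expanding $\nabla Q$ around $X_t^+$ gives

$$\langle X_t^-,\nabla Q(X_t)\rangle\ge-\lambda|X_t^-|^2-O^*(\gamma^2\eta^{0.25}).$$

The squared length of a step is $O^*(\eta^2|F_t|^2+\eta^4)$. Hence

$$|X_{t+1}^-|^2\le(1+2\lambda\eta^2)|X_t^-|^2-\eta|F_t|^2+O^*(\eta^{2.56}).$$

The powers of $1+2\lambda\eta^2$ up to order $\ell$ lie in $[1/2,2]$, so iterating gives (5).

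By (3) again,

$$X_{t+1}^+=X_t^+-\eta^2\nabla Q(W_0^+)+O^*(\eta\gamma|F_t|+\eta^{2.25}).$$

Since $|F_t|\lesssim\gamma$, the sum $\eta\sum|F_t|$ never exceeds $2\eta^{0.005}$ in the block. Thus $|X_{t+1}-W_0^+|\lesssim\gamma$. Together with (5), this closes the induction and bounds $\mathcal D$.

Finally, $\gamma\eta\sum_{t<\ell}|F_t|\le\gamma\eta^{-1/2}\sqrt{h\mathcal D}\le\eta^{0.02}\chi$, which gives (6). ∎

### C.2 The linearized noise

Let $\mathbf A_t=I-\eta\nabla^2\mathcal L_0(X_t)=I-\eta J_t^TJ_t-\eta\mathbf B_t$. These matrices are symmetric, and $|\mathbf B_t|\lesssim|F_t|$. Write $\Phi(t,s)=\mathbf A_{t-1}\cdots\mathbf A_s$, with $\Phi(s,s)=I$.

For all vectors $p$ and $u$, expanding the square gives

$$|\mathbf A_tp+\eta J_t^Tu|^2\le\big(1+O^*(\eta|F_t|)\big)|p|^2-\tfrac\eta2|J_tp|^2+2\eta|u|^2.\tag{7}$$

By Lemma C.1, the product of the factors $1+O^*(\eta|F_t|)$ over the block is at most 2. Iterating (7) with $u=0$, forwards and backwards in time, we obtain

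$$|\Phi(t,s)|\le2,\qquad\eta\sum_{t=s}^{\ell-1}|J_t\Phi(t,s)|^2\lesssim1,\qquad\eta\sum_{s<t}|J_s\Phi(t,s+1)^T|^2\lesssim1.\tag{8}$$

Let $\varepsilon_t=\sqrt n\,y_{i_t}\mathbf e_{i_t}-y/\sqrt n$, where $\mathbf e_i$ is a coordinate vector. The $\varepsilon_t$ are independent and centered, with norm at most $2\sqrt n$ and covariance $I-yy^T/n$. Define

$$\zeta_0=0,\qquad\zeta_{t+1}=\mathbf A_t\zeta_t+\eta J_t^T\varepsilon_t.$$

**Lemma C.2.** Let $u_t\in\mathbb R^n$ and $N_t\in\mathbb R^{n\times d}$ be deterministic and of norm $O^*(1)$. Let $\mathcal I\subseteq[0,\ell)$ be an interval of integers. Each of the following is likely.

- (a) $|\zeta_t|\lesssim\sqrt\eta$ for all $t\le\ell$.
- (b) $\eta\sum_{t\in\mathcal I}\langle u_t,J_t\zeta_t\rangle\lesssim\eta\sqrt{|\mathcal I|}$.
- (c) $\eta\sum_{t\in\mathcal I}\big[\langle N_t\zeta_t,J_t\zeta_t\rangle-\frac\eta2\operatorname{tr}(N_t^TJ_t)\big]\lesssim\eta^{0.73}$.

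*Proof.* We have $\zeta_t=\eta\sum_{s<t}\Phi(t,s+1)J_s^T\varepsilon_s$. By (8), the squared norms of the coefficients sum to $O^*(\eta)$. Fact A.1 gives (a).

Let $\mathcal A$ be the linear map $(\varepsilon_t)_t\mapsto(J_t\zeta_t)_t$. Summing (7) with $p=\zeta_t$ and $u=\varepsilon_t$ shows that $|\mathcal A|\lesssim1$. Extend $u_t$ and $N_t$ by zero outside $\mathcal I$. The sum in (b) equals $\eta\langle\mathcal A^Tu,\varepsilon\rangle$, so Fact A.1 gives (b).

*Fluctuation in (c).* By (8), the map $\mathcal B:(\varepsilon_t)_t\mapsto(N_t\zeta_t)_t$ has Frobenius norm $O^*(\sqrt{\eta\ell})$. The random part of (c) is the quadratic form $\eta\langle\mathcal B\varepsilon,\mathcal A\varepsilon\rangle$. Its symmetric matrix $\mathcal M$ has Frobenius norm $O^*(\eta\sqrt{\eta\ell})=O^*(\eta^{0.73})$.

Fact A.1 bounds the fluctuation of the diagonal terms $\varepsilon_t^T\mathcal M_{tt}\varepsilon_t$ by $O^*(\eta^{0.73})$. The off-diagonal part is $2\sum_t\langle\varepsilon_t,\sum_{s<t}\mathcal M_{ts}\varepsilon_s\rangle$. By Fact A.1, it is likely that every inner sum is $O^*\big((\sum_s|\mathcal M_{ts}|^2)^{1/2}\big)$. Stop the outer martingale at the first violation and apply Fact A.1 again. This also gives $O^*(\eta^{0.73})$.

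*Mean in (c).* Put $Z_t=\frac\eta2I-\mathbb E\zeta_t\zeta_t^T$. Since $J_t^Ty/\sqrt n=\nabla S(X_t)$, we have $Z_{t+1}=\mathbf A_tZ_t\mathbf A_t+\Xi_t$, where

$$\Xi_t=\tfrac\eta2(I-\mathbf A_t^2)-\eta^2J_t^TJ_t+\eta^2\nabla S\,\nabla S^T=O^*(\eta^2|F_t|+\eta^3).$$

Thus $|Z_0|+\sum_s|\Xi_s|\lesssim\eta$. Solving the recursion,

$$Z_t=\Phi(t,0)Z_0\Phi(t,0)^T+\sum_{s<t}\Phi(t,s+1)\,\Xi_s\,\Phi(t,s+1)^T.$$

For each $s$, (8) and Cauchy–Schwarz give $\eta\sum_{t\ge s}|J_t\Phi(t,s)|\lesssim\sqrt{\eta\ell}$. Hence $\eta\sum_t|J_tZ_t|\lesssim\eta^{0.73}$. The mean of (c) equals $-\eta\sum_t\operatorname{tr}(N_t^TJ_tZ_t)$, so it obeys the same bound. ∎

### C.3 The remainder

Put $U_t=W_t-X_t$ and $E_t=U_t-\zeta_t$.

**Lemma C.3.** It is likely that $|E_t|\lesssim\eta^{0.73}$ for all $t\le\ell$.

*Proof.* Let $t_*$ be the first time at which $|E_t|>\eta^{0.725}$ or the bound in Lemma C.2(a) fails. Set $t_*=\ell$ if there is no such time. For $t<t_*$ we have $|U_t|\lesssim\sqrt\eta$.

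*Step 1: the recursion.* Let $\xi_t$ be

$$(y_{i_t}-f_{i_t}(W_t))\nabla f_{i_t}(W_t)-y_{i_t}\nabla f_{i_t}(X_t)$$

minus its conditional mean, and set $\xi_t=0$ for $t\ge t_*$. For $t<t_*$, the update (1) reads

$$W_{t+1}=W_t-\eta\nabla\mathcal L_0(W_t)+\eta\nabla S(W_t)+\eta J_t^T\varepsilon_t+\eta\xi_t.$$

We have $|\xi_t|\lesssim\varpi_t:=\sqrt\eta+|F_t|$. These bounds are deterministic, and

$$\eta^2\sum_{t<\ell}\varpi_t^2\lesssim\eta^3\ell+\eta\mathcal D\lesssim\eta^{1.46}.\tag{9}$$

Let $K_t[u]=DJ(X_t)[u]$, an $n\times d$ matrix. It satisfies $K_t[u]p=K_t[p]u$ and

$$\langle p,\nabla Q_0(X_t)\rangle=\tfrac12\operatorname{tr}(K_t[p]^TJ_t).\tag{10}$$

Expand $\nabla\mathcal L_0=J^TF$ to second order around $X_t$. Omitting the index $t$ on the right, we get

$$\begin{aligned}E_{t+1}={}&\mathbf AE+\eta\xi-\tfrac\eta2J^TK[U]U-\eta\big(K[\zeta]^TJ\zeta-\eta\nabla Q_0(X)\big)\\&-\eta K[U]^TJE-\eta K[E]^TJ\zeta+O^*(\eta^{2.5}+\eta^2|F|).\end{aligned}\tag{11}$$

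Hypothesis 3 was used to put $\nabla S$ and $\nabla Q-\nabla Q_0$ into the last term. In particular,

$$E_{t+1}=\mathbf A_tE_t+\eta\xi_t+O^*(\eta^2).\tag{12}$$

*Step 2: an energy bound.* Square (12), apply (7), and sum over $t<t_*$. Bound the martingale $\eta\sum\langle\mathbf A_tE_t,\xi_t\rangle$ using (9). It is likely that

$$\eta\sum_{t<t_*}|J_tE_t|^2\lesssim\eta^{1.45}+\eta^{0.725}(\eta^{0.73}+\eta^2\ell)+\eta^{1.46}\lesssim\eta^{1.185}.$$

By Cauchy–Schwarz,

$$\eta\sum_{t<t_*}|J_tE_t|\lesssim\eta^{0.3225}.\tag{13}$$

*Step 3: oscillation.* Split $[0,\ell)$ into $O(\eta^{-0.45})$ consecutive intervals $\mathcal I$ of length at most $\lceil\eta^{-1.09}\rceil$. Let $E_{\mathcal I}$ be the value of $E$ at the start of $\mathcal I$. Let $o_{\mathcal I}$ be the maximum of $|E_t-E_{\mathcal I}|$ over $t\in\mathcal I$ with $t<t_*$, or 0 if there is no such $t$. By (12) and Fact A.1, it is likely that for every $\mathcal I$,

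$$o_{\mathcal I}\lesssim\sum_{t\in\mathcal I,\ t<t_*}\big(\eta|J_tE_t|+\eta^{1.725}|F_t|+\eta^2\big)+\eta\Big(\sum_{t\in\mathcal I}\varpi_t^2\Big)^{1/2}.$$

By (9) and Cauchy–Schwarz, the last terms sum to $O^*(\eta^{0.505})$. With (13), this gives

$$\sum_{\mathcal I}o_{\mathcal I}\lesssim\eta^{0.3225}.\tag{14}$$

*Step 4: summing the recursion.* Fix $t'\le\ell$ and a coordinate vector $\mathbf e$. For $t<t'$ put $p_t=\Phi(t',t+1)^T\mathbf e$ and $N_t=K_t[p_t]$. Both are deterministic, so Lemma C.2 applies to them. We take a union bound over $t'$ and $\mathbf e$.

If $t'\le t_*$, then $\langle\mathbf e,E_{t'}\rangle$ is obtained by pairing $p_t$ with the terms of (11) after $\mathbf AE$ and summing over $t<t'$. We treat these terms in order.

- The term $\eta\xi$ contributes $O^*(\eta^{0.73})$, by (9) and Fact A.1.
- The term with $J^TK[U]U$ contributes $O^*(\eta^2\sum|J_tp_t|)=O^*(\eta\sqrt{\eta\ell})=O^*(\eta^{0.73})$, by (8).
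- The centered quadratic term contributes $O^*(\eta^{0.73})$, by (10) and Lemma C.2(c).
- The term with $K[U]^TJE$ contributes $O^*(\eta^{0.8225})$, by (13).
- The term with $K[E]^TJ\zeta$ contributes $-\eta\sum\langle N_tE_t,J_t\zeta_t\rangle$. First replace $E_t$ by $E_{\mathcal I}$ on each interval. By (14), this costs $O^*(\eta^{1-1.09+0.5+0.3225})=O^*(\eta^{0.7325})$. Then expand $E_{\mathcal I}$ in coordinates and apply Lemma C.2(b) to each column of $N_t$. Each interval gives $O^*(\eta^{0.725}\eta^{0.455})$, so the total is $O^*(\eta^{0.73})$.
- The last term contributes $O^*(\eta^{0.96})$.

Thus $|E_{t'}|\lesssim\eta^{0.73}$ for all $t'\le t_*$. On the likely event of Lemma C.2(a), neither stopping condition can hold at $t_*$. Hence $t_*=\ell$. ∎

We now combine Lemmas C.1–C.3 with (4). It is likely that $|W_t-X_t|\lesssim\sqrt\eta$ throughout the block, and that

$$W_\ell^+=W_0^+-h\nabla Q(W_0^+)+O^*(\eta^{0.02}\chi),\tag{15}$$

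$$|W_\ell^-|^2\le e^{2\lambda h}|W_0^-|^2-\mathcal D/2+\nu+O^*(\eta^{0.53}\chi),\tag{16}$$

where $\nu=2\langle X_\ell^-,\zeta_\ell\rangle$. For (16) we used $\gamma|E_\ell|+|U_\ell|^2\lesssim\eta^{0.99}\le\eta^{0.53}\chi$.

By (8), $\nu$ is a sum of bounded martingale increments whose squared bounds add up to $O^*(\gamma^2\eta)=O^*(\eta^{1.52})$.

### C.4 Joining the blocks

Let block $b$ start at step $t_b$, and put

$$s_b=\eta^2t_b,\qquad\Gamma_b=\Gamma(s_b),\qquad z_b=|W_{t_b}^-|,\qquad e_b=|W_{t_b}^+-Y(s_b)|.$$

We run block $b$ as long as $s_b\le s_*$ and

$$z_b\le\gamma,\qquad e_b\le\eta^{0.015},\qquad\sum_{b'<b}\chi_{b'}\le P^2.\tag{17}$$

The last block may pass $s_*$ by at most $2\eta^{0.46}$. We extend $Y$ that far, which keeps it well inside the region of hypotheses 2 and 3. Hypothesis 1 gives $\Gamma_b^{\pm1}\le2P$.

By (4), only $O^*(\eta^{-0.46})$ blocks are run. So it is likely that (15) and (16) hold in all of them. The number $\Gamma_{b+1}$ is known at the start of block $b$. By Fact A.1, it is also likely that every partial sum of $\nu_b/\Gamma_{b+1}^2$ is $O^*(\eta^{(1.52-0.46)/2})=O^*(\eta^{0.53})$. We work on these events.

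*The odd part.* We have $|\lambda_b-\Lambda(s_b)|\lesssim e_b$, and $\Lambda$ is $O^*(1)$-Lipschitz. Therefore

$$e^{2\lambda_bh_b}=(\Gamma_{b+1}/\Gamma_b)^2+O^*(\eta^{0.015}h_b).$$

Also $\eta^{0.53}\chi_b=\eta^{0.53}h_b+\eta^{0.01}\mathcal D_b$. So (16) becomes

$$z_{b+1}^2\le(\Gamma_{b+1}/\Gamma_b)^2z_b^2-\mathcal D_b/4+\nu_b+O^*(\eta^{0.53}h_b).$$

Divide by $\Gamma_{b+1}^2$ and sum. Since $z_0\le\eta^{0.262}$, this yields

$$z_{b+1}\le\Gamma_{b+1}z_0+O^*(\eta^{0.265}),\qquad\sum_{b'\le b}\mathcal D_{b'}\lesssim\eta^{0.524}.\tag{18}$$

Thus $z_{b+1}\le\gamma$, and $\sum_{b'\le b}\chi_{b'}\le s_*+2\le P^2$.

*The even part.* We have $Y(s_{b+1})=Y(s_b)-h_b\nabla Q(Y(s_b))+O^*(h_b^2)$. Subtract this from (15) and linearize $\nabla Q$ at $Y(s_b)$. The matrix $I-h_b\nabla^2Q(Y(s_b))$ has norm $1+h_b\Lambda(s_b)$. The errors $h_be_b^2$ and $h_b^2$ are at most $\eta^{0.02}\chi_b$. Hence

$$e_{b+1}\le(\Gamma_{b+1}/\Gamma_b)\,e_b+O^*(\eta^{0.02}\chi_b).$$

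As $e_0=0$, summing gives $e_{b+1}\lesssim\eta^{0.02}$.

Thus (17) never fails, and the blocks cover $[0,s_*]$. Inside block $b$, the point $W_t$ is within $O^*(\gamma)$ of $W_{t_b}^+$, and $Y$ moves by $O^*(\eta^{0.46})$. This gives the first conclusion of the theorem. The second follows from (5), (18) and $|W_t-X_t|\lesssim\sqrt\eta$. The failure probability is at most $\eta^{-O(1)}e^{-P^2/2}\le e^{-P}$. ∎

## D Upper Bound on the Lowest Eigenvalue for Contracting Activations

*Proof of Theorem 4.2.* Let $\Omega=\{W:\max_k|w_k|\le r'+2\}$. We have $\psi(0)=0$ by Assumption 2. So Lemma A.3 provides $c_1>0$ such that

$$|\psi(w)|+|\nabla\psi(w)|+|\nabla V(w)-\nabla\bar V(w)|\le e^{-2c_1n}\qquad\text{for }|w|\le r'+2.$$

Consequently, for $W\in\Omega$ and any output weights $a$,

$$\lambda_{\min}(\mathbf G)\le\frac{y^T\mathbf Gy}{n}=\frac nm\sum_k|\nabla\psi(w_k)|^2\le ne^{-4c_1n},\qquad\mathcal L\ge\frac12-|a|\,e^{-2c_1n}.\tag{19}$$

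If $W\in\Omega$, stage two is descent on an $O(1)$-smooth quadratic. Its loss does not increase, so $|a|$ grows by at most $\mathrm{poly}(n)$ per step. It therefore suffices to show that stage one stays in $\Omega$ for $e^{cn}$ steps.

**Case (a).** If $\eta<e^{-c_1n}$, each step taken from $\Omega$ has length at most $C\eta\sqrt m$, and the claim follows.

Otherwise hypothesis 3 of Theorem 4.5 holds on $\Omega$. Choose $B_0$ so that $P\ge n^2m$. Then hypotheses 1 and 2 hold on any interval of constant length in the time $\tau$.

Since $v''(0)>0$, there are constants $r_1\in(0,r'/2)$ and $\alpha_1>0$ with $\nabla^2\bar V\succeq\alpha_1I$ on $|w|\le2r_1$. Call $W$ *trapped* if all neurons of $W^+$ have norm at most $2r_1$ and $|W^-|\le\eta^{0.262}$.

Since $v'>0$ on $(0,r']$, the flow decreases all radii and brings them below $r_1$ in constant time $\tau$. Initially $W^-=0$. By Theorem 4.5, with probability at least $1-e^{-P}$, SGD reaches a trapped state without leaving $\Omega$.

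From a trapped state, run for a constant time $\tau$ with $e^{-\alpha_1\tau}\le1/4$. The radii of the flow shrink by a factor of at least 4, and (2) gives $\Gamma\le1/4$ at the end. By Theorem 4.5, with probability at least $1-e^{-P}$, SGD stays in $\Omega$ and ends with

$$\max_k|w_k^+|\le r_1/2+\eta^{0.01},\qquad|W^-|\le\tfrac12\eta^{0.262}+\eta^{0.264}.$$

This state is trapped again. A union bound over $e^n$ repetitions finishes case (a).

**Case (b).** The set $\Omega$ is convex, and on it $|f_i|\le C\sqrt m$ and $|\nabla^2f_i|\le C/\sqrt m$. Thus $|\nabla^2\mathcal L|\le C$ there.

Suppose that $|W_s-W_0|\le1$ and $\mathcal L(W_s)\le1/2$ for all $s\le t$. For $\eta\le c$ the next step has length at most 1, so $W_{t+1}\in\Omega$. Each step so far has decreased the loss by at least $\frac\eta2|\nabla\mathcal L|^2$. By Cauchy–Schwarz and (19),

$$|W_{t+1}-W_0|^2\le2\eta(t+1)\big(\tfrac12-\mathcal L(W_{t+1})\big)\le2\eta(t+1)\sqrt m\,e^{-2c_1n}.$$

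This is at most 1 for $t\le e^{c_1n}$, which closes the induction. ∎

## E Lower Bound on the Lowest Eigenvalue for Expanding Activations

*Proof of Theorem 4.3.* Let $p$ be the type of $\phi$, and set $R=n/(K\log n)^{1/p}$. Choose the constant $K$, depending on $B$, so that the bound in Lemma A.3 is at most $\eta^2$ for $\rho=R+2$.

**Step 1: the weights grow.** By Proposition 4.1(1) and the definition of expanding,

$$c\le-\rho^2v'(\rho)\le C\quad\text{and}\quad|v''(\rho)|\le C\rho^{-3}\qquad\text{for }\rho\ge r.$$

Let $\rho(\tau)$ solve $\dot\rho=-v'(\rho)$ with $\rho(0)=r$. Then $\rho(\tau)^3=\Theta(1+\tau)$. Define $\tau'$ and $\tau_*$ by $\rho(\tau')=r'$ and $\rho(\tau_*)=R$. Thus $\tau'$ is a constant and $\tau_*\le Cn^3$.

At time $\tau$, each neuron of the flow has radius $\rho(\tau+\tau_k)$ for some $\tau_k\in[0,\tau']$. At time $\tau_*$, the flow maps the initial annulus onto

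$$\mathcal R=\{R\le|w|\le R+\omega\},\qquad\omega=\Theta(R^{-2}).$$

By (2), with $s_*=4m\tau_*$,

$$\int_0^{s_*}|\Lambda|\,ds\le C\int_0^{\tau_*}\frac{d\tau}{1+\tau}\le C\log n.$$

The constants in the bounds on $\tau_*$ and on this integral do not depend on $B$ or $K$. We can therefore choose $B_0\ge300$ so that hypotheses 1 and 2 of Theorem 4.5 hold for every $B\ge B_0$. Hypothesis 3 holds by the choice of $K$, and $W_0^-=0$.

Take $T=\lfloor s_*/\eta^2\rfloor$. With probability at least $1-e^{-n}$, every neuron at step $T$ is within $2n^{-3}$ of its position under the flow at time $\tau_*$.

**Step 2: the neurons are dense.** Divide the initial annulus into $O(n^7)$ polar cells with sides $\Theta(n^{-3.5})$. Each has probability at least $cn^{-7}$. Since $m\ge n^8$, all cells are occupied with probability at least $1-e^{-cn}$.

The flow stretches angular distances by at most $Cn$. It stretches radial distances by $v'(\rho(\tau_*+\tau))/v'(\rho(\tau))\le C$, where $\tau\in[0,\tau']$. So every point of $\mathcal R$ is within $\epsilon_0=Cn^{-2.5}$ of a neuron at step $T$. From now on $w_k$ denotes these neurons.

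**Step 3: a sampling inequality.** Let $|w_*|=R_*:=R+\omega/2$. Let $g$ be real on real points, and holomorphic and bounded by $Cn^2$ on a polydisc of constant radius around $w_*$. We claim that

$$\max_k|g(w_k)|\ge\tfrac12|g(w_*)|-Cn^22^{-\log^2n}.\tag{20}$$

Let $\Sigma\subset\mathcal R$ be the square of side $\omega/2$ centered at $w_*$. Let $q$ be the Taylor polynomial of $g$ at $w_*$ of degree $\lceil\log^2n\rceil$. Since $\omega\to0$, Cauchy's estimates give $|g-q|\le Cn^22^{-\log^2n}$ on $\Sigma$.

Some neuron $w_k\in\Sigma$ lies within $3\epsilon_0$ of a maximizer of $|q|$ on $\Sigma$. By Fact A.2 in each coordinate, $|\nabla q|\le C\omega^{-1}(\log^4n)\max_\Sigma|q|$ on $\Sigma$. As $\epsilon_0\omega^{-1}\log^4n\to0$, we get

$$|q(w_k)|\ge\tfrac12\max_\Sigma|q|\ge\tfrac12|g(w_*)|.$$

This proves (20).

**Step 4: the eigenvalues.** For a unit vector $u\in\mathbb R^n$, put $g_u(w)=\sum_iu_i\phi(w^Tx_i)$. Then

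$$u^T\mathbf H^{(T)}u=\frac1m\sum_kg_u(w_k)^2,\qquad u^T\mathbf G^{(T)}u=\frac1m\sum_k|\nabla g_u(w_k)|^2.$$

On the circle $|w|=R_*$, the $j$-th Fourier coefficient of $g_u$ is $\hat\phi_j(R_*)\hat u(j)$. Choose $j$ by Lemma A.4, with the parity required by $\mathbf L_p$. Then $2\le j\le Cn\le R_*^2/2$ and $(j/R_*)^p\le C\log n$. So this coefficient has modulus at least $n^{-C}$.

It follows that $|g_u|\ge n^{-C}$ somewhere on the circle. The same argument applied to the angular derivative shows that some coordinate of $\nabla g_u$ has modulus at least $n^{-C}$ somewhere on it.

By admissibility, (20) applies to $g_u$ and to each coordinate of $\nabla g_u$. Its error term is smaller than every power of $n$. Since $m\le n^A$, both quadratic forms are at least $n^{-C}$, uniformly in $u$.

**Step 5: stage two.** Each step multiplies the residual vector by $I-\eta\mathbf H^{(T)}/n$. We have $|\phi(w_k^Tx_i)|\le Cn$, so $\eta\mathbf H^{(T)}/n\preceq I$ and the loss at the start of stage two is at most $\mathrm{poly}(n)$. The residual therefore contracts by a factor $1-n^{-C}$ per step. ∎

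**Gaussian initialization for tanh.** With probability $1-O(1/m)$, all initial radii lie in $[1/m,\,3\sqrt{\log m}]$. Since $v''(0)<0$, the flow takes them all past 1 within time $\tau=O(\log m)$. This adds $O(\log n)$ to $\int|\Lambda|$.

Use $r=1$ and $r'=2$ in Steps 1 and 2. The outermost neuron leads by time $O(\log^{1.5}m)$, so its final radius is still below $R+1$. The rest of the proof is unchanged.

For full-batch descent, replace $r'$ by $3\sqrt{\log m}$ in Appendix D. Lemma A.3 gives $e^{-\Omega(n/\sqrt{\log n})}$ in place of $e^{-2c_1n}$, and the argument for case (b) applies for $\eta\le c/\log n$.
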